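# Threshold Sigma-Pi Networks Need Order ε⁻² Product Units to Approximate Lipschitz Functions Uniformly, in Every Dimension from Five On

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study how many product units a Sigma-Pi network needs when the weights and the number of factors in each product are unrestricted. For every squashing function and every input dimension r, order ε⁻² product units approximate any 1-Lipschitz function uniformly to within ε on the Euclidean unit ball. Our main result is a matching lower bound for the threshold function whenever r ≥ 5. The constants in both bounds are absolute. On the unit cube, with the Euclidean Lipschitz condition and r ≥ 5, the exact order for the threshold function is rε⁻². In dimensions two to four, and for approximation in measure, we obtain weaker lower bounds.*

**Keywords**—Sigma-Pi networks, Threshold units, Degree of approximation, Lower bounds, Convex polytopes, Contact structure.

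## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1989) reached their universal approximation theorem by way of ΣΠ networks, whose outputs are linear combinations of products of hidden units. Their Theorem 2.3 shows that these networks are uniformly dense on compacta for every squashing function, including the discontinuous threshold function. They left two quantitative questions open. How fast does the error fall as units are added? How does the required number of units grow with the input dimension $r$?

For ordinary single hidden layer networks, the answers are discouraging. Approximating all Lipschitz functions to within $\varepsilon$ takes at least order $\varepsilon^{-(r-1)}$ units, whichever squashing function is chosen (Maiorov, 1999; Geuchen, Salanevich, Schavemaker, & Voigtlaender, 2024). The dimension-free rate of Barron (1993) requires a Fourier condition on the target. Networks of bounded size become universal when a second hidden layer is added, but these results use specially constructed activations (Maiorov & Pinkus, 1999; Cheng, Wang, & Wang, 2026).

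We ask how many *product units* can be guaranteed to suffice when, as in Theorem 2.3 of Hornik et al., the squashing function is arbitrary. A product of threshold units is the indicator of a convex polyhedron. The classical construction spends one such indicator on each cell of a grid, so it uses order $\varepsilon^{-r}$ of them (see Blum & Li, 1991). Lower bounds based on pseudo-dimension (Maiorov & Ratsaby, 1999) give nothing here, since a single product unit can shatter any finite subset of a circle. We know of no earlier lower bound beyond the order $\varepsilon^{-1}$ obtained by restricting to a line.

We show that, for uniform approximation of Lipschitz functions on the unit ball, order $\varepsilon^{-2}$ product units always suffice, and that the threshold function needs this many when $r\ge5$. The upper bound is a short combination of known devices. One is approximation by differences of convex functions (Lasry & Lions, 1986; Cepedello Boiso, 1998), and the other is the staircase in Lemma A.2 of Hornik et al. The lower bound is our main contribution. It must allow for arbitrarily large output weights that cancel along faces shared by many polyhedra.

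Section 2 states the results, and Section 3 discusses their scope. All proofs are in the appendix.

## 2. MAIN RESULTS

Throughout, $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 2.1**

A *squashing function* is a non-decreasing $\Psi:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The *threshold function* is $\Theta(t)=1_{\{t\ge0\}}$. □

**Definition 2.2**

For $q\ge1$, let $\Sigma\Pi^r_q(\Psi)$ consist of the functions
$$F(x)=\sum_{j=1}^q\beta_j\prod_{k=1}^{l_j}\Psi(A_{jk}(x)),\qquad x\in\mathbb R^r,$$
where the real numbers $\beta_j$, the positive integers $l_j$ and the affine functions $A_{jk}$ are arbitrary. For compact $K\subset\mathbb R^r$, put
$$E_q(f;\Psi,K)=\inf_{F\in\Sigma\Pi_q^r(\Psi)}\ \sup_{x\in K}|f(x)-F(x)|.\qquad\square$$

**Definition 2.3**

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. The class $H^\omega(K)$ consists of the functions satisfying $|f(x)-f(y)|\le\omega(|x-y|)$ on $K$. □

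The choice $\omega(t)=t$ gives the 1-Lipschitz functions. We first state the upper bound.

**Theorem 2.1**

Let $K\subset\mathbb R^r$ be compact and contained in a ball of radius $R$. For every squashing function $\Psi$, modulus $\omega$, function $f\in H^\omega(K)$ and $q\ge1$,
$$E_q(f;\Psi,K)\le50\,\omega(R/\sqrt q).\qquad\square$$

Neither $r$ nor $\Psi$ appears on the right. Our main theorem says that, from dimension five on, no better bound holds for all squashing functions.

**Theorem 2.2**

Let $K\subset\mathbb R^r$ be compact and contain a five-dimensional Euclidean ball of radius $R_0$. For every modulus $\omega$ and every $q\ge1$, there is an $f\in H^\omega(K)$ with
$$E_q(f;\Theta,K)\ge c\,\omega(R_0/\sqrt q).\qquad\square$$

The target is explicit. It is a sum of bumps on disjoint thin plates, whose tilts twist so that no convex surface can be nearly tangent to many of them. We show that a *bounded* network can reproduce a bump only if some of its polyhedra are nearly tangent to the plate or bend inside it. Each polyhedron has a limited supply of tangency and bending, however many faces it has.

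Together, the theorems give the dependence on both accuracy and dimension.

**Corollary 2.1**

Let $q(\varepsilon,K)$ be the least $q$ such that $E_q(f;\Psi,K)\le\varepsilon$ for every squashing function $\Psi$ and every 1-Lipschitz $f$. For all $r\ge5$ and $0<\varepsilon\le1$,
$$c\,\varepsilon^{-2}\le q(\varepsilon,\{|x|\le1\})\le C\varepsilon^{-2},\qquad c\,r\varepsilon^{-2}\le q(\varepsilon,[0,1]^r)\le C\,r\varepsilon^{-2}.$$
The same bounds hold if only $\Psi=\Theta$ is considered. □

Additional smoothness helps threshold networks up to order two and no further. For $s=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, let $W^s$ be the unit ball of the Hölder space $C^{k,\gamma}([0,1]^r)$.

**Corollary 2.2**

Fix $r\ge5$ and $s>0$. Up to constants depending on $r$ and $s$,
$$\sup_{f\in W^s}E_q(f;\Theta,[0,1]^r)\asymp q^{-\min(s,2)/2}.$$
The upper bound holds for every squashing function. □

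Our example also forces the output weights to have a large sum, even if the error is only measured in the mean.

**Corollary 2.3**

Let $r\ge5$ and $0<\varepsilon\le1$. There is a 1-Lipschitz $f$ on $[0,1]^r$ such that every threshold ΣΠ network $F$, of any size, with $\int_{[0,1]^r}|F-f|\le c\varepsilon$ has $\sum_j|\beta_j|\ge c/\varepsilon$. □

Finally, consider the metric $\rho_\mu(f,g)=\inf\{\varepsilon>0:\mu\{|f-g|>\varepsilon\}<\varepsilon\}$ used by Hornik et al. A counting argument gives a weaker bound, valid in this metric and in every dimension $r\ge2$.

**Theorem 2.3**

For each $r\ge2$ there is a $c_r>0$ with the following property. For every $q\ge2$, there are a finitely supported probability measure $\mu$ on $[0,1]^r$ and a 1-Lipschitz $f$ such that
$$\rho_\mu(f,F)\ge c_r\,(q\log q)^{-(r+1)/(2r)}\quad\text{for all }F\in\Sigma\Pi^r_q(\Theta).\qquad\square$$

Thus, even in measure, no exponent larger than $1/2$ can be guaranteed for all dimensions, input measures and squashing functions.

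## 3. DISCUSSION AND CONCLUDING REMARKS

For $r\ge5$ and the uniform metric, these results determine the rate that is common to all squashing functions, with size counted in product units. The threshold function is a worst case. A particular squashing function may do better.

The way size is counted matters. Each product in the proof of Theorem 2.1 has one factor for every point of a fine net in $K$, and this number generally grows exponentially with $r$. Theorem 2.2 shows that no further increase in the number of factors, or in the size of the weights, improves the order for threshold networks.

Two questions remain open. First, for $r=2,3,4$ we only place the worst uniform error of threshold networks on Lipschitz functions between the orders $(q\log q)^{-(r+1)/(2r)}$ and $q^{-1/2}$. Dimension five enters in Lemma A.3, which needs two separate pairs of horizontal coordinates. Second, we have not found the exact order in $\rho_\mu$ for fixed $r\ge2$. The proof of Theorem 2.2 uses a bound on the network in every cell, however small, and approximation in measure provides no such bound.

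## MATHEMATICAL APPENDIX

The proof of Theorem 2.3 uses the following two published results. The other proofs are self-contained.

**Andrews' Theorem** (Andrews, 1963). For $r\ge2$, a polytope with vertices in $\mathbb Z^r$ and volume $V>0$ has at most $C_rV^{(r-1)/(r+1)}$ vertices.

**Sauer's Lemma** (Sauer, 1972). A family of subsets of an $N$-point set that shatters no set of $q+1$ points has at most $(N+1)^q$ members.

Several ideas in the proof of Theorem 2.2 come from other settings. Testing edges against parabolically scaled plates is the principle behind curvelets (Candès & Donoho, 2004). The tilts of our plates form the contact structure of the Heisenberg group, whose tangencies with surfaces were studied by Balogh (2003). Lemma A.2 is modeled on the additivity and locality of the normal cycle (Fu, 1994). The injectivity argument in Lemma A.3 is familiar from the theory of monotone maps (Alberti & Ambrosio, 1999).

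**Lemma A.1.** Let $K\subset\{|x|\le R\}$ be compact, let $Q\ge1$ be an integer, and put $\delta=R/\sqrt Q$. Let $\eta>0$. Suppose that $f$ has oscillation at most $2Q\eta$ on $K$, and that for each $y\in K$ there is an affine $A_y$ with
$$|f(x)-A_y(x)|\le\eta\,(1+|x-y|^2/\delta^2),\qquad x\in K.$$
Then $E_{14Q+1}(f;\Psi,K)\le9\eta$ for every squashing function $\Psi$.

**Proof**

Put $\lambda=\eta/\delta^2$, so that $\lambda R^2=Q\eta$. Choose $y_1,\dots,y_l\in K$ such that every point of $K$ is within $\delta$ of one of them. Define
$$u(x)=\min_k\lambda|x-y_k|^2,\qquad v(x)=\min_k\{A_{y_k}(x)+\lambda|x-y_k|^2\}.$$
On $K$ we have $0\le u\le\eta$ and $f-\eta\le v\le f+3\eta$. Hence $|f-(v-u)|\le3\eta$. Both $u-\lambda|x|^2$ and $v-\lambda|x|^2$ are minima of $l$ affine functions, and both have oscillation at most $7Q\eta$ on $K$.

Let $W=\min_kB_k$ be either of these two functions. Put $w=\min_KW$ and $t_i=w+i\eta$ for $1\le i\le7Q$. The staircase $w+\eta\sum_i1_{\{W\ge t_i\}}$ is within $\eta$ of $W$ on $K$.

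Now set $\Pi_i=\prod_k\Psi(M(B_k-t_i))$, which takes values in $[0,1]$. As $M\to\infty$, it tends to $1_{\{W\ge t_i\}}$ uniformly on $\{|W-t_i|\ge\eta/2\}$. At any point, at most one index $i$ has $|W-t_i|<\eta/2$. So for large $M$, the function $w+\eta\sum_i\Pi_i$ is within $3\eta$ of $W$.

Subtracting the two approximations uses $14Q$ products. One more supplies the constant term. □

**Proof of Theorem 2.1**

Center the ball at the origin. Concavity gives $\omega(t)\le\omega(\delta)\max(1,t/\delta)$ for all $t,\delta>0$. If $q<15$, a constant approximates $f$ to within $\omega(2R)/2\le\sqrt{15}\,\omega(R/\sqrt q)$.

Otherwise take $Q=\lfloor q/15\rfloor\ge q/30$, $\eta=\omega(R/\sqrt Q)$ and $A_y\equiv f(y)$. The hypotheses of Lemma A.1 hold, and $9\eta\le9\sqrt{30}\,\omega(R/\sqrt q)\le 50\,\omega(R/\sqrt q)$. □

We now prepare the proof of Theorem 2.2. Write points of $\mathbb R^5$ as $x=(p,z)$, with $p\in\mathbb R^4$, and let $\pi(p,z)=p$. A non-vertical hyperplane has an equation $z=a\cdot p+b$, and we call $a$ its *slope*. Relatively open faces of dimensions four and three are called *facets* and *ridges*. A polytope is *admissible* if it is compact, has non-empty interior, and has no vertical facet.

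For an admissible polytope $P$, we define two measures on pairs $(x,a)$.

- The *facet measure* $\alpha_P$ is a sum over the facets $\Phi$ of $P$. The point $x$ ranges over $\Phi$ with measure $dp$, and $a$ is the slope of $\Phi$.
- The *ridge measure* $\kappa_P$ is a sum over the ridges $E$ of $P$. The slopes of the non-vertical hyperplanes containing $E$ form a line $a_0+\mathbb R\nu$, where $\nu$ is a unit normal to $\pi E$ in $\mathbb R^4$. The point $x$ ranges over $E$ with the three-dimensional measure of $\pi E$. Independently, $a$ ranges with length measure over the slopes on this line whose hyperplanes support $P$.

Let $T=(-\frac12,\frac12)^5$. Fix, once and for all, smooth functions $\chi$ and $h$ with compact supports in $(-\frac12,\frac12)^4$ and $(-\frac12,\frac12)$, such that
$$\tau(p,z)=\chi(p)h^{(4)}(z)$$
has $\sup|\tau|=1$. The point of the next lemma is that its bound does not involve the weights $\beta_j$.

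**Lemma A.2.** Let $F=\sum_j\beta_j1_{P_j}$ be a finite sum with each $P_j$ admissible. If $|F|\le2$ almost everywhere on $T$, then
$$\Big|\int F\tau\Big|\le C\sum_j\left[\int_{x\in T}\frac{d\alpha_{P_j}}{(1+|a|)^3}+\int_{x\in T}\frac{d\kappa_{P_j}}{(1+|a|)^2}\right].$$

**Proof**

*Step 1: Integration by parts.* Consider the arrangement of all facet hyperplanes of all the $P_j$. The function $F$ is constant on each open cell, and $|F|\le2$ on every cell that meets $T$. For a facet $\Phi$ of the arrangement, lying in the graph of the affine function $z_\Phi$, let $[F]_\Phi$ be the value of $F$ above $\Phi$ minus the value below. Integration in $z$ gives
$$\int F\tau=-\sum_\Phi[F]_\Phi\int_{\pi\Phi}\chi(p)\,h'''(z_\Phi(p))\,dp.\tag{1}$$

Fix a smooth map $e:\mathbb R^4\to\mathbb R^4$ with $e(a)=a/|a|^2$ for $|a|\ge1$. Write $D=e(a)\cdot\nabla_p$, and define
$$Y(p,z,a)=e(a)\,\{\chi h''-(D\chi)h'+(D^2\chi)h\}.$$
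On a hyperplane $z=a\cdot p+b$ with $|a|\ge1$, we have $a\cdot e(a)=1$. The divergence therefore telescopes:
$$\operatorname{div}_p\,[Y(p,a\cdot p+b,a)]=\chi h'''+(D^3\chi)h.$$
Consequently, on every non-vertical hyperplane, $\chi h'''=\operatorname{div}_p[Y(p,a\cdot p+b,a)]+Z$, where
$$|Z|\le\frac C{(1+|a|)^3},\qquad|Y|\le\frac C{1+|a|},\qquad|\nabla_aY|\le\frac C{(1+|a|)^2}.\tag{2}$$
Both $Y$ and $Z$ vanish when $x\notin T$.

If $\Phi$ meets $T$, then $|[F]_\Phi|\le4$. Moreover, $[F]_\Phi=0$ unless $\Phi$ lies in a facet of some $P_j$. So the contribution of $Z$ to (1) is bounded by the facet terms in the lemma.

*Step 2: The boundary terms.* Apply the divergence theorem on each $\pi\Phi$, and collect the terms belonging to one ridge $E$ of the arrangement. We may assume that $E$ meets $T$.

The hyperplanes of the arrangement through $E$ have distinct slopes $a_0+\sigma_i\nu$. Each contains two facets adjacent to $E$, one on each side of $\pi E$. Denote the jumps of $F$ across them by $d_i^+$ on the $+\nu$ side and $d_i^-$ on the $-\nu$ side. For $x\in E$, put $y(\sigma)=\nu\cdot Y(x,a_0+\sigma\nu)$. Up to sign, the contribution of $E$ is the integral over $\pi E$ of
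$$\sum_i(d_i^--d_i^+)\,y(\sigma_i).$$

For $\sigma$ different from all the $\sigma_i$, let $v_\sigma=(\nu,\ a_0\cdot\nu+\sigma)\in\mathbb R^5$, and set
$$k(\sigma)=\lim_{t\downarrow0}\,\{F(x+tv_\sigma)+F(x-tv_\sigma)\}.$$
This step function does not depend on $x\in E$, and $|k|\le4$. As $\sigma$ increases through $\sigma_i$, the first point crosses the $i$th hyperplane upward and the second crosses it downward. So $k$ jumps by $d_i^+-d_i^-$. Since $y$ vanishes at $\pm\infty$, we have, for any constant $k_0$,
$$\sum_i(d_i^--d_i^+)\,y(\sigma_i)=\int_{\mathbb R}(k(\sigma)-k_0)\,y'(\sigma)\,d\sigma.\tag{3}$$

*Step 3: Removing the weights.* We have $k=\sum_j\beta_jk_j$, where $k_j$ is defined in the same way from $1_{P_j}$. If $E$ lies outside $P_j$, in a facet of $P_j$, or in its interior, then $k_j$ is the constant $0$, $1$ or $2$, respectively.

In the remaining case $E$ lies in a ridge of $P_j$, and $P_j$ is locally a wedge with angle less than $180^\circ$. Let $S_j$ be the set of $\sigma$ for which the hyperplane through $E$ with slope $a_0+\sigma\nu$ supports $P_j$. For $\sigma\notin S_j$, exactly one of $\pm v_\sigma$ points into the wedge, so $k_j(\sigma)=1$. In the other cases put $S_j=\emptyset$.

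It follows that $k$ equals a single constant almost everywhere outside $S=\bigcup_jS_j$. If the complement of $S$ has positive measure, let $k_0$ be this constant. Otherwise let $k_0=0$. In either case $|k-k_0|\le8\cdot1_S$ almost everywhere. By (2), the absolute value of (3) is at most
$$C\,1_T(x)\sum_j\int_{S_j}\frac{d\sigma}{(1+|a_0+\sigma\nu|)^2}.$$
Up to a null set, each ridge of $P_j$ is partitioned by ridges of the arrangement. Integrating over $\pi E$ and summing over $E$ therefore gives the ridge terms in the lemma. □

Define $J_0(s,t)=(-t,s)$ on $\mathbb R^2$, and $Jp=(-p_2,p_1,-p_4,p_3)$ on $\mathbb R^4$. The next lemma limits how closely a convex surface can follow the slope field $Jp$.

**Lemma A.3.** For every admissible $P$ and every $N>0$,
$$\int_{p\in[-N,N]^4}\frac{d\alpha_P}{(1+|a-Jp|)^3}+\int_{p\in[-N,N]^4}\frac{d\kappa_P}{(1+|a-Jp|)^2}\le CN^2.$$

**Proof**

*Step 1: A planar estimate.* Let $\psi$ be convex and piecewise affine, with finitely many pieces, on a convex polygon $\Omega\subset\mathbb R^2$. The map $y\mapsto\nabla\psi(y)-J_0y$ is an isometry on the interior of each piece. We claim that it is injective on the union of these interiors.

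If $y$ and $y'$ have the same image, then
$$(\nabla\psi(y)-\nabla\psi(y'))\cdot(y-y')=J_0(y-y')\cdot(y-y')=0.$$
By convexity, this forces $\psi(y')=\psi(y)+\nabla\psi(y)\cdot(y'-y)$. Thus $\nabla\psi(y)$ is a subgradient at $y'$. The two gradients are therefore equal, and hence $y=y'$.

So the map preserves area. The image of $\Omega\cap[-N,N]^2$ has area at most $4N^2$, which is less than that of a disc of radius $2N$. For every non-increasing $w\ge0$, it follows that
$$\int_{\Omega\cap[-N,N]^2}w(|\nabla\psi(y)-J_0y|)\,dy\le\int_{|v|\le2N}w(|v|)\,dv.\tag{4}$$

*Step 2: Facets.* We treat the hyperplanes that support $P$ from below. Those supporting it from above are handled by the reflection $z\mapsto-z$, which only replaces $J$ by $-J$ in the argument.

Let $\varphi(p)=\min\{z:(p,z)\in P\}$, with $\varphi=+\infty$ outside $\pi P$. This function is convex. The pairs under consideration satisfy $z=\varphi(p)$ and $a\in\partial\varphi(p)$. Fix $(p_1,p_2)$ and apply (4) to $\varphi$ as a function of $(p_3,p_4)$. The facet integral is then at most
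$$(2N)^2\int_{\mathbb R^2}(1+|v|)^{-3}\,dv\le CN^2.$$

*Step 3: Ridges.* Insert $1=\nu_1^2+\dots+\nu_4^2$ in the ridge integral. The four resulting terms are estimated in the same way, so consider the first.

On a ridge with $\nu_1\ne0$, use $(a_1,p_2,p_3,p_4)$ as coordinates for the pairs $(x,a)$. Projection of $\pi E$ onto the last three coordinates has Jacobian $|\nu_1|$. So does projection of the line of slopes onto its first coordinate. Hence
$$\nu_1^2\,d\kappa_P=da_1\,dp_2\,dp_3\,dp_4.$$

Define
$$\psi_{a_1,p_2}(p_3,p_4)=\min_{p_1}\{\varphi(p)-a_1p_1\}.$$
This function is convex and piecewise affine on a polygon, which may be degenerate or empty. If $a\in\partial\varphi(p)$, then $p_1$ attains the minimum, and $(a_3,a_4)$ is a subgradient of $\psi_{a_1,p_2}$ at $(p_3,p_4)$.

For fixed $(p_2,p_3,p_4)$ with finite minimum, the minimizer is unique for all but finitely many $a_1$. It then determines $p$, and so determines the ridge. Thus the coordinate ranges of different ridges overlap only in null sets. Also, $(a_3,a_4)=\nabla\psi_{a_1,p_2}$ almost everywhere on these ranges.

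The first component of $a-Jp$ is $u=a_1+p_2$. Its last two components are $\nabla\psi_{a_1,p_2}-J_0(p_3,p_4)$. For fixed $(a_1,p_2)$, apply (4) with $w(t)=(u^2+t^2)^{-1}$. The term under consideration is at most
$$\int_{-N}^Ndp_2\int_{\mathbb R}du\int_{|v|\le2N}\frac{dv}{u^2+|v|^2}\le CN\int_{|v|\le2N}\frac{dv}{|v|}\le CN^2.\qquad\square$$

We can now construct the target.

**Lemma A.4.** For each integer $n\ge1$, there is a smooth function $f_n$ on $\mathbb R^5$, supported in $[-1,1]^5$, with the following properties.

(a) $|f_n|\le1$, and the derivatives of $f_n$ of order $k$ are bounded by $C_kn^{2k}$.

(b) If $F\in\Sigma\Pi^5_q(\Theta)$ and $|F-f_n|\le c_0$ on $[-1,1]^5$, then $q\ge c_1n^4$. Here $c_0,c_1>0$ are absolute.

(c) $\int f_n^2\ge c$, while $|\int_Pf_n|\le Cn^{-4}$ for every convex polyhedron $P$.

**Proof**

For $\xi\in\{-n,\dots,n\}^4$ and $\zeta\in\{-n^2,\dots,n^2\}$, define
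$$L_{\xi,\zeta}(p,z)=\big(p-\xi,\ z-\zeta-J\xi\cdot(p-\xi)\big).$$
The *plates* $L_{\xi,\zeta}^{-1}(T)$ are pairwise disjoint and have volume one. There are at least $n^6$ of them. Their closures lie in the interior of $B=[-2n,2n]^4\times[-4n^2,4n^2]$. Put
$$g_n=\sum_{\xi,\zeta}\tau\circ L_{\xi,\zeta},\qquad f_n(x)=g_n(2nx_1,\dots,2nx_4,4n^2x_5).$$
Each summand of $f_n$ is $\tau$ composed with an affine map whose linear part has norm at most $Cn^2$. This proves (a).

For (b), work on $B$ and take $c_0=\frac14\int\tau^2\le\frac14$. Each product of threshold units is the indicator of a polyhedron. Intersect these polyhedra with $B$ and discard those with empty interior. This changes $F$ on $B$ only on a null set.

Next compose $F$ with a linear map close to the identity, chosen so that no facet is vertical. Since $g_n$ is uniformly continuous, we obtain a combination $\tilde F$ of indicators of at most $q$ admissible polytopes $P_j$ with $|\tilde F-g_n|\le2c_0$ almost everywhere on the plates. On each plate, therefore, $|\tilde F|\le2$ almost everywhere, and
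$$\int\tilde F\cdot(\tau\circ L_{\xi,\zeta})\ge4c_0-2c_0=2c_0.$$

The map $L_{\xi,\zeta}$ preserves volume and admissibility. It carries the facet and ridge measures of a polytope to those of its image, replacing each slope $a$ by $a-J\xi$. On the plate we have $|p-\xi|\le1$, so
$$1+|a-Jp|\le2(1+|a-J\xi|).$$
Apply Lemma A.2 on each plate, sum over the disjoint plates, and use Lemma A.3 with $N=2n$. We obtain
$$2c_0n^6\le\sum_{\xi,\zeta}\Big|\int\tilde F\cdot(\tau\circ L_{\xi,\zeta})\Big|\le Cqn^2.$$
This proves (b).

For (c), the same two lemmas applied to $1_P$ give $|\int_Pg_n|\le Cn^2$ for admissible $P$. Intersecting with $B$ and passing to a limit extends this to every convex polyhedron. Also, $\int g_n^2\ge4c_0n^6$. The change of variables from $g_n$ to $f_n$ divides both integrals by $64n^6$. □

**Proof of Theorem 2.2**

Let $n$ be the least positive integer with $c_1n^4>q$. Then $n^2\le C\sqrt q$.

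The set $K$ contains a five-dimensional cube of half-side $R_0/\sqrt5$. Transfer $f_n$ to this cube by a similarity, and extend it to $\mathbb R^r$ by orthogonal projection onto the affine span of the cube. Call the result $g$. With $\delta=R_0/\sqrt q$, Lemma A.4(a) gives
$$|g(x)-g(y)|\le C\min(1,|x-y|/\delta).$$
Since $\omega(t)\ge\omega(\delta)\min(1,t/\delta)$, the function $f=\omega(\delta)g/C$ belongs to $H^\omega(K)$.

A threshold ΣΠ network restricted to an affine subspace is again such a network, with the same number of products. So Lemma A.4(b) gives $E_q(f;\Theta,K)\ge c_0\omega(\delta)/C$. □

**Proof of Corollary 2.1**

For the ball, take $R=R_0=1$. The cube lies in a ball of radius $\sqrt r/2$.

Choose five disjoint blocks of $\lfloor r/5\rfloor$ coordinates. Consider the points of the cube that are constant on each block and equal to $1/2$ in the remaining coordinates. They form a five-dimensional cube of side $\sqrt{\lfloor r/5\rfloor}\ge\sqrt r/3$. So we may take $R_0=\sqrt r/6$. Now apply Theorems 2.1 and 2.2 with $\omega(t)=t$. □

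**Proof of Corollary 2.2**

Constants in this proof may depend on $r$ and $s$. For $s\le1$, the upper bound is Theorem 2.1. For $1<s\le2$, apply Lemma A.1 with $A_y$ the first-order Taylor polynomial at $y$ and $\eta=CQ^{-s/2}$. The Taylor remainder is at most
$$C|x-y|^s\le C\delta^s(1+|x-y|^2/\delta^2),$$
and $Q\eta$ bounds the oscillation of $f$ if the constant in $\eta$ is large enough. For $s>2$, use the case $s=2$.

For the lower bound, transfer $f_n$ to the first five coordinates of $[0,1]^r$. By Lemma A.4(a), $cn^{-2s}f_n\in W^s$. Lemma A.4(b) then gives the bound $cq^{-s/2}$.

Finally, on an edge of the cube parallel to the first axis, each threshold product is the indicator of an interval. So the network is constant on some open interval of length at least $1/(2q+1)$. A fixed multiple of the target $x_1$ therefore gives the bound $c/q$. □

**Proof of Corollary 2.3**

Take $n=\lceil\varepsilon^{-1/2}\rceil$ and $g(x)=f_n(2x_1-1,\dots,2x_5-1)$. For a small absolute $c'>0$, the function $f=c'\varepsilon g$ is 1-Lipschitz. If $\int|F-f|\le c\varepsilon$ with $c$ small enough, then Lemma A.4(c) gives $\int Fg\ge c''\varepsilon$.

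On the other hand, apply Lemma A.4(c) with $x_6,\dots,x_r$ held fixed, and then integrate over these coordinates. This gives
$$\int Fg\le Cn^{-4}\sum_j|\beta_j|\le C\varepsilon^2\sum_j|\beta_j|.$$
The two inequalities prove the claim. □

**Proof of Theorem 2.3**

For $m\ge2$, let $\mu$ be uniform on the grid $G=\{1/m,2/m,\dots,1\}^r$, which has $N=m^r$ points. By Andrews' Theorem, the convex hull of any subset of $G$ has at most $v=C_rm^{r(r-1)/(r+1)}$ vertices. For a hull of lower dimension, first project it injectively onto a coordinate subspace of that dimension.

The intersection of a convex set with $G$ is determined by the vertices of the hull of that intersection. So there are at most $(N+1)^v$ such intersections.

Once $q$ intersections are fixed, the networks form a linear space of functions on $G$ of dimension at most $q$. The sets $\{F>0\}$ then shatter no $q+1$ points. By Sauer's Lemma, the whole class $\Sigma\Pi_q^r(\Theta)$ produces at most $(N+1)^{q(v+1)}$ sets $G\cap\{F>0\}$.

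By Hoeffding's inequality, a uniformly random subset of $G$ differs from a given subset in at most $N/4$ points with probability at most $e^{-N/8}$. Choose
$$m=\big\lceil C_r'(q\log q)^{(r+1)/(2r)}\big\rceil,$$
with $C_r'$ so large that $q(v+1)\log(N+1)<N/8$. Then some $S\subset G$ differs from every set $G\cap\{F>0\}$ in more than $N/4$ points.

Put $f=1/(2m)$ on $S$ and $f=-1/(2m)$ on $G\setminus S$. This function is 1-Lipschitz on $G$, and $\min_{y\in G}\{f(y)+|x-y|\}$ is a 1-Lipschitz extension of it. For every $F\in\Sigma\Pi_q^r(\Theta)$ we have $\mu\{|F-f|\ge1/(2m)\}>1/4$. Hence $\rho_\mu(f,F)\ge1/(2m)$. □
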